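# Soft-Hard Equivalence: A Short Proof for Rank-and-Mask Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the soft-hard equivalence theorem of Bell, Kakhbod, Lettau, and Nazemi (2026), which compares their differentiable AlphaGlass portfolio with the conventional long-short quantile sort. Away from ties, the two portfolios are values of one function that is continuously differentiable in signals and temperatures jointly, including at temperature zero. Gradient convergence follows without computing a Jacobian. A geometric series gives the exponential bound on weights, and dominated convergence gives the result for Sharpe ratios. The proof covers the full theorem, lets the two temperatures vanish at unrelated rates, and yields explicit constants that do not depend on the number of assets. We also give a brief proof of the companion consistency theorem.

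JEL Classification: G11, C14, C45

Keywords: Differentiable sorting, quantile portfolios, Sharpe ratio, zero-temperature limit

---

## 1 Introduction

A basic issue in end-to-end portfolio learning is whether the portfolio used for training resembles the one that is held. Quantile sorts are step functions of the signals, so gradient methods need a smooth substitute. Bell et al. (2026), henceforth BKLN, build one from two layers of sigmoids, each with its own temperature. The first layer ranks the assets and the second selects the tails. Their Theorem 1 states that the weights, sample Sharpe ratio, and gradient of this soft portfolio approach those of the hard sort as the temperatures fall.

Their proof follows the approximation error through each layer, splits months by the size of the signal margin, and treats means, second moments, variances, and volatilities in turn. It then passes through all layers again to bound their Jacobians. We show that most of this work can be avoided.

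We make three simplifications. First, we treat the temperatures as ordinary variables. For $x>0$, the sigmoid $1/(1+e^{-x/a})$ continues smoothly through $a=0$ as the constant one. Away from ties, the whole portfolio map inherits this property. The soft gradient therefore converges to the hard gradient simply because a continuously differentiable function has a continuous derivative. This replaces all of the Jacobian estimates.

Second, we do not propagate the rank error into the masks. It is enough that every soft rank lies within $1/4$ of the true rank. This also closes a gap in the original argument, which absorbs an inverse temperature into a constant (Appendix A.2).

Third, we take expectations of the time averages. Stationarity reduces the averaged error to that of one month, where dominated convergence applies, and one inequality handles the mean and volatility together. This covers sub-Gaussian returns, which BKLN allow in their assumptions but do not treat in their proof. The same inequality shortens the proof of their Theorem 2, so we obtain both results announced in their abstract. We do not address their Theorems 3–6.

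The closest earlier work is in information retrieval. Qin et al. (2010) approximate ranks by sums of sigmoids, bound the error exponentially in the margin, and control a second sigmoid once the rank error is below one half. Our bound on weights uses their idea, with a geometric series to remove the dependence on the number of assets. A quarter-rank slack also appears in BKLN, who use it to bound a derivative. Zero-temperature limits are known for other relaxations, including soft top-$k$ operators (Struski et al., 2025; Antczak et al., 2026) and programs with smoothed conditionals (Khajwal et al., 2023). We know of no proof of the BKLN theorem other than the original.

The remaining tools are classical. The smooth continuation rests on the flat function $e^{-1/y}$ used to construct bump functions (Lee, 2013). Our normalization estimate is of the type found in Massera and Schäffer (1958), and our moment inequality is the scalar case of Gelbrich (1990). The consistency proof follows the usual route through uniform convergence (Newey and McFadden, 1994). We prove what we need from each of these sources.

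Section 2 defines the portfolios, Section 3 states the theorems, and Section 4 closes. Appendix A contains the assumptions and proofs.

## 2 Methodology

### 2.1 Portfolio weights

Fix $q\in(0,1/2)$. Consider $n$ assets with signals $s\in\mathbb R^n$, and suppose that $k=\lfloor qn\rfloor\ge1$. We write the sigmoid and the step function as one function,

$$
H(x,a)=\begin{cases}1/(1+e^{-x/a}), & a>0,\\ 1\{x>0\}, & a\le 0.\end{cases}
$$

Negative temperatures serve only to make zero an interior point. For $\tau=(\tau_{\rm rank},\tau_{\rm mask})\in\mathbb R^2$, the ranks and masks are

$$
\mathrm{rank}_l=1+\sum_{j\ne l}H(s_j-s_l,\tau_{\rm rank}),\qquad m_l=H\big(k+\tfrac12-\mathrm{rank}_l,\ \tau_{\rm mask}\big). \tag{1}
$$

The long leg $v$ and the long-short portfolio $W$ are

$$
v(s,\tau)=\frac{m}{\|m\|_1},\qquad W(s,\tau)=v(s,\tau)-v(-s,\tau). \tag{2}
$$

In particular, $\|W\|_1\le2$.

For positive temperatures, this is the soft portfolio in Appendix K.1 of BKLN.[^1] Replacing $s$ by $-s$ turns $\mathrm{rank}_l$ into $n+1-\mathrm{rank}_l$, so $v(-s,\tau)$ is their short leg. For $\tau=0$ and distinct signals, $W$ is the hard sort, with weight $1/k$ on each of the top $k$ assets and $-1/k$ on each of the bottom $k$. The treatment of ties in the hard sort will not matter.

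[^1]: Their Section 2.2 centers the mask differently. Appendix A.2 explains why the theorem requires the half-integer cutoff used in their proof and in (1).

### 2.2 The objective

Month $t$ has $n_t$ assets, a return vector $r_t$, and a signal vector $s_t^\theta$ computed from firm characteristics with parameters $\theta\in\Theta$. Set

$$
w_t^{\rm soft}(\theta|\tau)=W(s_t^\theta,\tau),\qquad w_t^{\rm hard}(\theta)=W(s_t^\theta,0),\qquad \pi_t(\theta|\tau)=r_t^\top W(s_t^\theta,\tau).
$$

Let $M(\theta|\tau)\in\mathbb R^2$ be the mean and standard deviation of $\pi_t(\theta|\tau)$. Let $\hat M_T(\theta|\tau)$ be the sample version over $t=1,\dots,T$, with divisor $T$. A Sharpe ratio is the first coordinate of such a pair divided by the second, and we set it to zero if the second vanishes. The sample Sharpe ratios at positive and zero temperature are $\widehat{\rm SR}^{\rm soft}_T(\theta|\tau)$ and $\widehat{\rm SR}^{\rm hard}_T(\theta)$. The margin in month $t$ is

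$$
\Delta_\theta^{(t)}=\min_{j\ne l}|s^\theta_{j,t}-s^\theta_{l,t}|.
$$

## 3 Theoretical properties

Both theorems hold under Assumptions A1–A4 in Appendix A.1, which are implied by those of BKLN. The notation $\tau\downarrow0$ means that both temperatures are positive and tend to zero, with no relation between their rates.

**Theorem 1 (Soft-hard equivalence)**

*Fix $\theta\in\Theta$.*

1. *Weights: If $\Delta_\theta^{(t)}\ge\delta>0$, then for all positive temperatures,*

$$
\|w_t^{\rm soft}(\theta|\tau)-w_t^{\rm hard}(\theta)\|_1\le 20\,e^{-\delta/\tau_{\rm rank}}+\frac8q\,e^{-1/(4\tau_{\rm mask})}.
$$

2. *Averages and Sharpe ratios: If $\mathbb P(\Delta_\theta^{(t)}=0)=0$, then for every sequence $\tau_T\downarrow0$,*

$$
\frac1T\sum_{t=1}^T\|w_t^{\rm soft}(\theta|\tau_T)-w_t^{\rm hard}(\theta)\|_1\xrightarrow{p}0,\qquad \widehat{\rm SR}^{\rm soft}_T(\theta|\tau_T)-\widehat{\rm SR}^{\rm hard}_T(\theta)\xrightarrow{p}0.
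$$

3. *Gradients: Fix a sample in which $\Delta_\theta^{(t)}>0$ for all $t\le T$ and the hard portfolio has positive sample volatility. Then $\widehat{\rm SR}^{\rm hard}_T$ is constant near $\theta$, its Clarke subdifferential at $\theta$ is $\{0\}$, and*

$$
\|\nabla_\theta\widehat{\rm SR}^{\rm soft}_T(\theta|\tau)\|\to0\qquad\text{as }\tau\downarrow0.
$$

This contains Theorem 1 of BKLN and adds to it in two respects:

- *Constants:* Part (1) gives their bound with $C_1=20$, $C_2=8/q$, and $c=1/4$. They require small temperatures and allow the constants to depend on the maximal number of assets.
- *Kinks:* A ReLU signal network need not be differentiable at $\theta$. The proof shows that the limit in part (3) holds uniformly over all Clarke subgradients.

The second result concerns estimation at fixed temperatures.

**Theorem 2 (Consistency of Sharpe maximization)**

*Fix positive temperatures, and write $\mathrm{SR}(\theta)$ and $\widehat{\rm SR}_T(\theta)$ for the population and sample Sharpe ratios of the soft portfolio. Let $\theta^\star$ and $\hat\theta_T$ be respective maximizers over $\Theta$. Almost surely, and hence in probability:*

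1. $\sup_{\theta\in\Theta}|\widehat{\rm SR}_T(\theta)-\mathrm{SR}(\theta)|\to0$.
2. $\mathrm{dist}(\hat\theta_T,\operatorname{argmax}\mathrm{SR})\to0$. *In particular, $\hat\theta_T\to\theta^\star$ if the population maximizer is unique.*
3. $\widehat{\rm SR}_T(\hat\theta_T)\to\mathrm{SR}(\theta^\star)$.

## 4 Conclusion

Soft-hard equivalence holds because the hard sort never evaluates a step function at its jump. Distinct signals keep the ranking layer away from the jump, and the half-integer cutoff does the same for the masking layer. The exponential bound, the convergence of Sharpe ratios, and the vanishing gradient all follow from this separation.

## Appendix

## A Theoretical results

### A.1 Proofs of theorems in Section 3

We keep only the following consequences of the assumptions in BKLN.

- **Assumption A1 (Stationarity).** The monthly data $Z_t$, consisting of the cross-section of characteristics and returns, are strictly stationary and ergodic. BKLN assume stationarity and $\beta$-mixing, which imply ergodicity (Bradley, 2005).
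- **Assumption A2 (Returns).** We have $n_t\le n_{\max}$, and $R_t=\max_l|r_{l,t}|$ satisfies $\mathbb E R_t^2<\infty$. The moment condition holds for both bounded and sub-Gaussian returns.
- **Assumption A3 (Signals).** The set $\Theta\subset\mathbb R^d$ is compact. The signals $s^\theta_{l,t}$ are bounded and Lipschitz in $\theta$, uniformly in $(l,t)$. When we differentiate at $\theta$, this is understood to hold on a neighborhood of $\theta$.
- **Assumption A4 (Volatility).** For each $\theta$, the population volatility is positive. This refers to the hard portfolio in Theorem 1 and to the soft portfolio in Theorem 2.

We use the ergodic law of large numbers: under A1, $T^{-1}\sum_{t\le T}f(Z_t)\to\mathbb Ef(Z_1)$ almost surely whenever $f(Z_1)$ is integrable (Durrett, 2019, Section 6.2). Since $|\pi_t|\le 2R_t$, it applies to $\pi_t$ and $\pi_t^2$. Thus, for each fixed $(\theta,\tau)$,

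$$
\hat M_T(\theta|\tau)\to M(\theta|\tau)\quad\text{almost surely.} \tag{A.1}
$$

We also use two elementary inequalities. For $a>0$,

$$
|H(x,a)-1\{x>0\}|=\frac1{1+e^{|x|/a}}\le e^{-|x|/a}. \tag{A.2}
$$

For square-integrable $X$ and $Y$, the triangle inequality gives $|\mathrm{sd}\,X-\mathrm{sd}\,Y|\le\mathrm{sd}(X-Y)$, and hence

$$
(\mathbb EX-\mathbb EY)^2+(\mathrm{sd}\,X-\mathrm{sd}\,Y)^2\le\mathbb E(X-Y)^2. \tag{A.3}
$$

This holds under any probability measure, so it also applies to sample moments.

#### Proof of Theorem 1

*Part (1).* Drop $t$ and $\theta$, and label the assets so that $s_1>\dots>s_n$. Then $|s_j-s_l|\ge|j-l|\delta$. Put $\varepsilon=e^{-\delta/\tau_{\rm rank}}$. The distance between the two portfolios is at most $4$, so the claim is trivial if $\varepsilon>1/5$. Suppose $\varepsilon\le1/5$, and write

$$
\mathrm{rank}_l-l=\sum_{j>l}H(s_j-s_l,\tau_{\rm rank})-\sum_{j<l}\big(1-H(s_j-s_l,\tau_{\rm rank})\big).
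$$

By (A.2), each sum lies between $0$ and $\varepsilon+\varepsilon^2+\dots\le1/4$, so $|\mathrm{rank}_l-l|\le1/4$. Hence $k+\frac12-\mathrm{rank}_l$ is at least $1/4$ for $l\le k$ and at most $-1/4$ for $l>k$. With $h_l=1\{l\le k\}$, a second use of (A.2) gives $|m_l-h_l|\le e^{-1/(4\tau_{\rm mask})}$. Adding and subtracting $m/k$, and using $\|h\|_1=k$, we get

$$
\Big\|\frac m{\|m\|_1}-\frac hk\Big\|_1\le\frac{\big|k-\|m\|_1\big|+\|m-h\|_1}{k}\le\frac{2\|m-h\|_1}{k}\le\frac{2n}k\,e^{-1/(4\tau_{\rm mask})}.
$$

The same bound for $-s$ covers the short leg. Finally, $k=\lfloor qn\rfloor\ge1$ implies $k\ge qn/2$, so $4n/k\le8/q$.

*Part (2).* Let $E_t(\tau)=\|w_t^{\rm soft}(\theta|\tau)-w_t^{\rm hard}(\theta)\|_1$ and $D_t(\tau)=\pi_t(\theta|\tau)-\pi_t(\theta|0)$. Then $E_t\le4$ and $|D_t|\le R_tE_t$. The margin is almost surely positive, so part (1) gives $E_1(\tau_T)\to0$ almost surely. By stationarity and dominated convergence, with dominating variable $4+16R_1^2$,

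$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\big(E_t(\tau_T)+D_t(\tau_T)^2\big)\Big]=\mathbb E\big[E_1(\tau_T)+D_1(\tau_T)^2\big]\to0.
$$

By Markov's inequality, the averages of $E_t(\tau_T)$ and $D_t(\tau_T)^2$ both vanish in probability. The former is the first claim. The latter, with (A.3), gives $\hat M_T(\theta|\tau_T)-\hat M_T(\theta|0)\xrightarrow{p}0$. By (A.1), both pairs converge in probability to $M(\theta|0)$, whose second coordinate is positive by A4. The two Sharpe ratios therefore have the same limit.

*Part (3).* Let $\varphi(y)=e^{-1/y}$ for $y>0$ and $\varphi(y)=0$ for $y\le0$. This function is $C^1$ on $\mathbb R$, because $y^{-2}e^{-1/y}\to0$ as $y\downarrow0$. For all $x>0$ and $a\in\mathbb R$,

$$
H(x,a)=\frac1{1+\varphi(a/x)},\qquad H(-x,a)=1-H(x,a).
$$

Thus $H$ is jointly $C^1$ on $\{x\ne0\}\times\mathbb R$.

Hold the returns fixed, and let $G(\mathbf s,\tau)$ be the sample Sharpe ratio as a function of the stacked signals $\mathbf s$ of all $T$ months and of $\tau\in\mathbb R^2$. It is built from $H$, arithmetic operations, and one square root. At the point $(\mathbf s^\theta,0)$:

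- the first argument of each $H$ in (1) is nonzero, being a difference of distinct signals or a half-integer;
- each denominator in (2) equals $\lfloor qn_t\rfloor\ge1$;
- the sample variance is positive by hypothesis.

Hence $G$ is $C^1$ on a neighborhood of $(\mathbf s^\theta,0)$. Small changes in distinct signals preserve their order, so $G(\cdot,0)$ is constant near $\mathbf s^\theta$. Continuity of the derivative now gives

$$
\nabla_{\mathbf s}G(\mathbf s^\theta,\tau)\to\nabla_{\mathbf s}G(\mathbf s^\theta,0)=0\qquad\text{as }\tau\to0.
$$

By A3, the map $\theta\mapsto\mathbf s^\theta$ is Lipschitz, with a constant $L$ that does not depend on $\tau$. So $\widehat{\rm SR}^{\rm hard}_T$ is constant near $\theta$ and has Clarke subdifferential $\{0\}$ there. Gradients and Clarke subgradients are bounded in norm by every local Lipschitz constant. For small $\tau$, those of $\widehat{\rm SR}^{\rm soft}_T(\cdot|\tau)$ at $\theta$ therefore have norm at most $L\|\nabla_{\mathbf s}G(\mathbf s^\theta,\tau)\|$, which tends to zero. □

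#### Proof of Theorem 2

We suppress the fixed $\tau$. All masks are positive, so $W(\cdot,\tau)$ is smooth on $\mathbb R^n$ and hence Lipschitz on bounded cubes. Since $n_t\le n_{\max}$, A3 gives a constant $K$ with

$$
|\pi_t(\theta)-\pi_t(\theta')|\le KR_t\|\theta-\theta'\|.
$$

Work on the probability-one event on which $T^{-1}\sum_{t\le T}R_t^2\to\mathbb ER_1^2$ and (A.1) holds at every point of a countable dense set $\Theta_0\subset\Theta$. By (A.3), $M$ is Lipschitz with constant $\Lambda=K(1+\mathbb ER_1^2)^{1/2}$, and so is $\hat M_T$ for large $T$. For $\eta>0$, choose a finite $\eta$-net $F\subset\Theta_0$ of $\Theta$. Then

$$
\sup_\Theta\|\hat M_T-M\|\le2\Lambda\eta+\max_F\|\hat M_T-M\|\to2\Lambda\eta.
$$

As $\eta$ is arbitrary, $\hat M_T\to M$ uniformly. By A4, $M(\Theta)$ is a compact subset of $\{(x,y):y>0\}$, and $x/y$ is uniformly continuous on a compact neighborhood of it. Hence $e_T=\sup_\Theta|\widehat{\rm SR}_T-\mathrm{SR}|\to0$, which is part (1).

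The maxima of $\widehat{\rm SR}_T$ and $\mathrm{SR}$ differ by at most $e_T$, which gives part (3). It also gives $\mathrm{SR}(\hat\theta_T)\ge\mathrm{SR}(\theta^\star)-2e_T$. Since $\mathrm{SR}$ is continuous, every limit point of $(\hat\theta_T)$ maximizes it. Compactness of $\Theta$ then gives part (2). □

### A.2 Additional remarks

**Remark 1 (The cutoff).** Section 2.2 of BKLN centers the mask at the soft rank of the $k$th asset. That asset then has mask $1/2$ at every positive temperature. Its weight tends to $1/(2k-1)$, which differs from $1/k$ when $k\ge2$. Their Theorem 1 must therefore be read with the cutoff $k+\frac12$, as it is in their own proof.

**Remark 2 (Unrelated temperatures).** Inequality (K.4) in BKLN bounds the mask error by

$$
e^{-1/(2\tau_{\rm mask})}+\frac{n_{\max}}{4\tau_{\rm mask}}\,e^{-\delta/\tau_{\rm rank}}.
$$

The factor $1/\tau_{\rm mask}$ is later absorbed into constants that depend only on $(q,n_{\max})$. That step needs a relation between the temperatures: along $\tau_{\rm mask}=e^{-\delta/\tau_{\rm rank}}$, the second term stays equal to $n_{\max}/4$. The factor never arises in the proof above, so their theorem holds as stated, without any such relation.
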